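# A Short Proof of the Convex Envelope Formula for the Potential Loss Function

Claude

*Autonomous unpublished manuscript*

**Abstract** Pressure losses in expandable gas and water pipelines are modeled by the nonconvex function $f(x,y)=y\operatorname{sgn}(x)|x|^\alpha$ with $\alpha>1$. Lenz and Serrano obtained a closed formula for its convex envelope over boxes $[\underline x,\bar x]\times[\underline y,\bar y]$ with $\underline x<0<\bar x$ and $0<\underline y<\bar y$. This paper gives a short proof of their theorem under the same assumptions. We read the nested minimum and maximum in the formula as a complementarity condition for the slopes on two opposite edges of the box. This condition yields a supporting plane directly, so no optimization problem has to be solved. The proof is self-contained and includes the univariate envelope on which the formula rests.

**Keywords** Convex envelopes · Supporting hyperplanes · Expansion planning of energy networks

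**Mathematics Subject Classification** 90C26 · 90C30 · 52A41

## 1 Introduction

When a gas or water network is enlarged, both the flow through a pipeline and its resistance are unknowns of the planning model (see Sect. 2). They determine the loss of potential through the function

$$f(x,y)=y\operatorname{sgn}(x)|x|^\alpha,\qquad \alpha>1 .$$

Global solvers bound such models by convex relaxations, and no convex underestimator of $f$ is stronger than its convex envelope. Lenz and Serrano [6, Theorem 4.1] determined this envelope in closed form and showed that the resulting cuts speed up the solver SCIP considerably. The aim of the present paper is to prove their formula more simply.

The derivation in [6], which is the only one we know of, starts from a nonconvex problem in nine variables. Generating sets and a quoted univariate envelope reduce it to a problem in one variable. The objective is shown to be coercive, its stationary point is sought on four pieces and projected onto an interval, and an auxiliary function finally turns the outcome into a min–max expression.

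We proceed in the opposite direction. The min–max expression selects a segment between the lower and the upper edge of the box. It guarantees that the convexified edges have parallel supporting lines at the ends of this segment. The plane through these lines lies below $f$, and no convex underestimator can exceed it on the segment.

**Contributions** Let $\alpha>1$ and $D=[\underline x,\bar x]\times[\underline y,\bar y]$ with $\underline x<0<\bar x$ and $0<\underline y<\bar y$.

(i) We prove the formula of Lenz and Serrano for the convex envelope of $f$ over $D$, using only the definition of the envelope and elementary properties of convex functions of one variable.

(ii) The same argument gives an explicit supporting plane of the envelope at every point of $D$, including the boundary.

**Outline** Sect. 2 recalls where $f$ comes from. Sect. 3 discusses earlier work and defines the envelopes. Sect. 4 contains the entire proof. Sect. 5 records the resulting cuts, and Sect. 6 concludes.

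## 2 Expansion Planning Problem

In a stationary network model, a pipe from node $i$ to node $j$ carries a flow $x$ that is tied to the node potentials by

$$\pi_i-\pi_j=y\operatorname{sgn}(x)|x|^\alpha. \tag{1}$$

Common exponents are $\alpha=2$ for gas and $\alpha=2$ or $\alpha=1.852$ for water. Laying parallel pipes changes the coefficient $y$, which therefore ranges over a positive interval. The flow may run in either direction, so its range contains zero in the interior. In the split-pipe model of [5], which is the one used in [6], the objective and all constraints other than (1) are linear. Nothing below depends on further details of the model.

## 3 Preliminaries on Convex Envelopes

Explicit envelopes are available for several relatives of $f$. The bilinear case goes back to McCormick [10]. Liberti and Pantelides [7] treat monomials of odd degree, and Vigerske [13, Section 7.5.2] treats signed powers. For functions that are convex in one variable and concave in another, Tawarmalani and Sahinidis [11] build the envelope from opposite faces of the box. Their work on generating sets [12] underlies the reduction in [6]. Khajavirad and Sahinidis [3, 4] obtain closed forms for products of convex and componentwise concave functions. These results on products do not give the envelope of $f$, whose first argument passes through an inflection point.

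Certifying an envelope by a supporting plane is a standard technique. For bivariate functions, Locatelli and Schoen [9] compute such planes from a convex subproblem and Locatelli [8] from a KKT system. Ballerstein et al. [1] generate linear underestimators for twice continuously differentiable functions with fixed convexity behavior. Barrera et al. [2] identify envelopes by interpolating along a family of segments. We claim no novelty for these ideas, and equality of slopes on the two edges is also the stationarity condition in [6]. Our simplification comes from the slope formula (3) and from reading the min–max expression as the single equation (4).

**Definition 3.1** Let $C\subseteq\mathbb R^n$ be convex and let $h:C\to\mathbb R$ be bounded. The *convex envelope* $\operatorname{vex}_C[h]$ is the pointwise supremum of all convex functions $g\le h$ on $C$. The *concave envelope* is $\operatorname{cave}_C[h]:=-\operatorname{vex}_C[-h]$.

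## 4 Computing the Convex Envelope of $f(x,y)=y\operatorname{sgn}(x)|x|^\alpha$

Throughout, $\alpha>1$ and $D=[\underline x,\bar x]\times[\underline y,\bar y]$ with $\underline x<0<\bar x$ and $0<\underline y<\bar y$. We write $s(z):=\operatorname{sgn}(z)|z|^\alpha$, so that $f(x,y)=y\,s(x)$. The polynomial-like expression $(\alpha-1)r^\alpha+\alpha r^{\alpha-1}-1$ increases strictly from $-1$ to $\infty$ for $r\ge 0$. We denote its root by $-\beta>0$ and set

$$c:=\beta\underline x>0,\qquad \rho:=\left(\bar y/\underline y\right)^{\frac1{\alpha-1}}>1,\qquad \lambda_y:=\frac{y-\underline y}{\bar y-\underline y}.$$

### 4.1 The Envelope in One Variable

Let $\gamma:=\min\{c,\bar x\}$, and let $k>0$ be the slope of the secant of $s$ over $[\underline x,\gamma]$. Define

$$\varphi(z):=\begin{cases}s(\underline x)+k(z-\underline x) & \text{if } \underline x\le z\le\gamma,\\ s(z) & \text{if } \gamma\le z\le\bar x.\end{cases} \tag{2}$$

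The first assertion below is known [13]. We prove it to keep the paper self-contained. The second lets us treat $c<\bar x$ and $c\ge\bar x$ together from then on.

**Proposition 4.1** *The function $\varphi$ is the convex envelope of $s$ over $[\underline x,\bar x]$. It is differentiable, and with $\kappa:=k/c^{\alpha-1}>0$,*

$$\varphi'(z)=\kappa\max\{c,z\}^{\alpha-1}\qquad\text{for all } z\in[\underline x,\bar x]. \tag{3}$$

*Proof* We have

$$(\gamma-\underline x)\big(s'(\gamma)-k\big)=(\alpha-1)\gamma^\alpha+\alpha|\underline x|\gamma^{\alpha-1}-|\underline x|^\alpha .$$

The right-hand side increases with $\gamma$ and vanishes at $\gamma=c$ by the choice of $\beta$. Hence $s'(\gamma)\le k$, with equality if $\gamma=c$. On the first piece of (2), both sides of (3) equal $k$. If the second piece is more than a point, then $\gamma=c$ and $\kappa=\alpha$, and both sides equal $s'(z)$ there. This proves (3), so $\varphi$ is convex.

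The difference $s-\varphi$ vanishes at $\underline x$ and on $[\gamma,\bar x]$. On $[0,\gamma]$ it is nonincreasing, because $s'\le s'(\gamma)\le k$, and hence nonnegative. On $[\underline x,0]$ it is concave with nonnegative end values. Thus $\varphi\le s$. Finally, any convex underestimator of $s$ lies below the secant on $[\underline x,\gamma]$ and below $s$ elsewhere, that is, below $\varphi$. $\square$

**Remark 4.1** The univariate envelope $\varphi_y$ of [6] is $y\varphi$. For $\bar x<c$, Eq. (5) of [6] displays the tangent at $\bar x$ in place of the secant. That tangent is not an underestimator: for $\alpha=2$ on $[-1,1/4]$, its value at $-1$ is $-9/16$. The caption of Fig. 2 in [6] correctly describes the secant, which is what we use.

### 4.2 Segments on Which the Envelope Is Affine

We call a pair $(u,v)\in[\underline x,\bar x]^2$ *critical* if

$$\min\big\{\bar x-u,\ \ v-\underline x,\ \ \rho\max\{c,v\}-u\big\}=0. \tag{4}$$

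Here $u$ marks a point on the lower edge of $D$ and $v$ a point on the upper edge. Since $\underline y<\bar y$, it pays to move $u$ to the right and $v$ to the left, until one of them reaches a corner or the slopes on the two edges agree. The three terms of (4) correspond to these three events.

**Proposition 4.2** *Let $(u,v)$ be critical. At every point $(x,y)$ of the segment from $(u,\underline y)$ to $(v,\bar y)$,*

$$\operatorname{vex}_D[f](x,y)=(1-\lambda_y)\,\underline y\,\varphi(u)+\lambda_y\,\bar y\,\varphi(v).$$

*Proof* By (4) and $\rho>1$, we have $\max\{c,u\}\le\rho\max\{c,v\}$, with equality if the third term of (4) vanishes. As $\underline y\rho^{\alpha-1}=\bar y$, formula (3) gives

$$\underline y\,\varphi'(u)\le\bar y\,\varphi'(v),\qquad\text{with equality unless } u=\bar x \text{ or } v=\underline x. \tag{5}$$

Put $m:=\bar y\,\varphi'(v)$ if $u=\bar x$, and $m:=\underline y\,\varphi'(u)$ otherwise. Then, for all $z\in[\underline x,\bar x]$,

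$$\underline y\,\varphi(z)\ge\underline y\,\varphi(u)+m(z-u),\qquad \bar y\,\varphi(z)\ge\bar y\,\varphi(v)+m(z-v). \tag{6}$$

Indeed, by (5) these are the tangent inequalities of the convex functions $\underline y\varphi$ and $\bar y\varphi$, with two possible exceptions. The first slope may have been raised when $u=\bar x$, which is harmless because then $z-u\le0$. The second may have been lowered when $v=\underline x$, which is harmless because then $z-v\ge0$.

The two lines in (6) are parallel, so they span the graph of the affine function

$$P(x,y):=mx+(1-\lambda_y)\big(\underline y\,\varphi(u)-mu\big)+\lambda_y\big(\bar y\,\varphi(v)-mv\big). \tag{7}$$

Adding the inequalities (6) at $z=x$ with weights $1-\lambda_y$ and $\lambda_y$ yields $P(x,y)\le y\varphi(x)\le f(x,y)$ on $D$. Hence $P\le\operatorname{vex}_D[f]$.

Conversely, let $g\le f$ be convex on $D$. Proposition 4.1, applied on the two edges, gives

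$$g(u,\underline y)\le\underline y\,\varphi(u)=P(u,\underline y),\qquad g(v,\bar y)\le\bar y\,\varphi(v)=P(v,\bar y).$$

By convexity, $g\le P$ on the whole segment. Thus $\operatorname{vex}_D[f]=P$ there, and $P$ interpolates linearly between the two end values. $\square$

### 4.3 The Convex Envelope in Closed Form

For $(x,y)\in D$ with $\underline y<y<\bar y$, we adopt the notation of [6]:

$$t_{x,y}(z):=\frac{x-(1-\lambda_y)z}{\lambda_y},\qquad T_{x,y}(z):=\frac{x-\lambda_y z}{1-\lambda_y},$$

$$x_{rl}:=\rho c,\qquad x_{rr}:=\frac{\rho x}{\lambda_y+(1-\lambda_y)\rho},$$

$$F_{x,y}(z):=(1-\lambda_y)\,\underline y\,\varphi(z)+\lambda_y\,\bar y\,\varphi\big(t_{x,y}(z)\big).$$

The maps $t_{x,y}$ and $T_{x,y}$ are decreasing, are inverse to each other, and fix $x$.

**Theorem 4.1** (Lenz and Serrano [6]) *Let $\alpha>1$, $\underline x<0<\bar x$ and $0<\underline y<\bar y$. For $(x,y)\in D$ with $\underline y<y<\bar y$,*

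$$\operatorname{vex}_D[f](x,y)=F_{x,y}\Big(\min\big\{\bar x,\ T_{x,y}(\underline x),\ \max\{x_{rl},x_{rr}\}\big\}\Big). \tag{8}$$

*For $y\in\{\underline y,\bar y\}$, the envelope equals $y\varphi(x)$.*

*Proof* Let $u$ be the argument of $F_{x,y}$ in (8), and let $v:=t_{x,y}(u)$. Then $(x,y)$ lies on the segment from $(u,\underline y)$ to $(v,\bar y)$. By Proposition 4.2, it suffices to show that $(u,v)$ is critical.

Each of the three entries of the minimum is at least $x$. For the last one, note that $x_{rl}>x$ if $x\le0$ and $x_{rr}\ge x$ if $x\ge0$. Thus $x\le u\le T_{x,y}(\underline x)$, and therefore $\underline x\le v\le x\le u\le\bar x$. Next, the definition of $u$ says that

$$\min\big\{\bar x-u,\ \ T_{x,y}(\underline x)-u,\ \ \max\{x_{rl}-u,\ x_{rr}-u\}\big\}=0, \tag{9}$$

while the definition of $v$ gives

$$v-\underline x=\frac{1-\lambda_y}{\lambda_y}\big(T_{x,y}(\underline x)-u\big),\qquad \rho v-u=\frac{\lambda_y+(1-\lambda_y)\rho}{\lambda_y}\,(x_{rr}-u).$$

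The sign of a minimum or maximum depends only on the signs of its entries. Since $x_{rl}=\rho c$, Eq. (9) is therefore equivalent to (4). This proves (8).

For the two edges, we apply Proposition 4.2 at an endpoint of the segment. If $y=\underline y$, a critical pair is $(x,\underline x)$ for $x\le\rho c$ and $(x,x/\rho)$ for $x>\rho c$. If $y=\bar y$, a critical pair is $(\min\{\bar x,\rho\max\{c,x\}\},\,x)$. $\square$

**Remark 4.2** As observed in [6], the concave envelope needs no separate argument. The identity $-f(x,y)=f(-x,y)$ gives

$$\operatorname{cave}_D[f](x,y)=-\operatorname{vex}_{D'}[f](-x,y),\qquad D':=[-\bar x,-\underline x]\times[\underline y,\bar y],$$

and $D'$ satisfies the assumptions of Theorem 4.1.

## 5 Cuts for the Constraint $\pi_i-\pi_j=y\operatorname{sgn}(x)|x|^\alpha$

An LP-based solver uses the envelope through linear inequalities. In [6], these are obtained from its gradient. Our proof supplies them without differentiating (8).

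**Corollary 5.1** *Under the assumptions of Theorem 4.1, let $(x_0,y_0)\in D$. Let $(u,v)$ be the critical pair assigned to this point in the proof of the theorem, and let $P$ be given by (7). Then*

$$P(x,y)\le\pi_i-\pi_j$$

*holds for all solutions of (1) with $(x,y)\in D$, and $P(x_0,y_0)=\operatorname{vex}_D[f](x_0,y_0)$.*

*Proof* The proof of Proposition 4.2 shows that $P\le f$ on $D$ and that $P$ agrees with the envelope on the segment, which contains $(x_0,y_0)$. $\square$

Remark 4.2 gives the cuts in the opposite direction. For $y_0\in\{\underline y,\bar y\}$, the implementation in [6] enlarges the box slightly as a numerical safeguard, which weakens the cut. Corollary 5.1 gives an exact cut at these points as well. We have not tested its numerical behavior.

## 6 Conclusion

We gave a short proof of the formula of Lenz and Serrano for the convex envelope of $y\operatorname{sgn}(x)|x|^\alpha$, for all $\alpha>1$ and all boxes with $\underline x<0<\bar x$ and $0<\underline y<\bar y$. The formula is a rescaled form of the complementarity condition (4), and that condition produces a supporting plane. Carathéodory's theorem, generating sets, coercivity and the search for stationary points are not needed.
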